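\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eop}{\hfill$\Box$}
\numberwithin{equation}{section}
\begin{document}

\title{A Square-Root Law for Markov Policies in Constrained Risk-Sensitive Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how much can be lost by restricting a finite, discounted, constrained risk-sensitive Markov decision process (CRSMDP) to Markovian randomized (MR) policies. Immediate costs are scaled to $[0,1]$, the scaled risk factor and the target level are fixed, and the number of expected-cost constraints is unrestricted. Suppose that some history-dependent policy meets the targets for the exponential costs. A linear program that ignores risk then guarantees a weaker bound. We show that the fraction of the distance from this bound to the targets that MR policies can always recover has exact order $\sqrt{1-\beta}$ as the discount factor $\beta$ tends to $1$. The lower bound is a new quantitative form of the Derman--Strauch theorem. For a fixed number of exponential costs, it is achieved to any accuracy $\epsilon$ by an ultimately stationary policy, in time polynomial in the input size, $1/(1-\beta)$ and $1/\epsilon$. The upper bound uses one exponential cost and $O((1-\beta)^{-2})$ constraints. Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm returning MR policies improves on this order, even when a deterministic stationary policy is promised to meet the targets. If the number of exponential costs is also unrestricted, the same law holds for policies with any fixed number of memory states.
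\end{abstract}

\section{Introduction}\label{sec_intro}

In a Markov decision process (MDP), a controller observes a state, selects an action, pays a cost, and sees the state change at random. A policy is \textbf{Markovian randomized} (MR) if the law of each action depends only on the time and the current state. It is \textbf{ultimately stationary} (US) if, in addition, the dependence on time stops after finitely many steps.

Two classical results justify working with MR policies. Derman and Strauch \cite{DS} showed that every policy has a \textbf{Markovization}, an MR policy with the same state-action distribution at each time. Hence MR policies suffice under any number of expected-cost constraints, and the theory of constrained MDPs builds on this fact \cite{Altman,FS}. MR policies also suffice for a single risk-sensitive (RS) cost, that is, an expected exponential of the total cost \cite{HM}. In the discounted case, Jaquette \cite{Jaq} showed that a US policy is optimal.

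A constrained risk-sensitive MDP (CRSMDP) has costs of both kinds, and neither result applies to it. Kumar, Bhat, Kavitha and Hemachandra \cite{KBKH} posed the discounted CRSMDP over MR policies. They proved that a feasible problem has a solution and that finite-horizon truncations give approximate US solutions. To compute these, they proposed to solve a linear program (LP) on states augmented by the accumulated costs and then take the Markovization of its solution. For finite-horizon problems over MR policies, a fixed-point method is given in \cite{SK} and a bilinear program in \cite{KKBH}. This leaves two basic questions. How much control of risk do MR policies give up? How good an MR policy can be computed efficiently?

The closest earlier work is that of Mannor and Tsitsiklis \cite{MT} on finite-horizon mean-variance problems. They showed that MR policies can be strictly worse than policies that see the accumulated reward, and that exact optimization over MR policies is strongly NP-hard. Inapproximability results are known for partially observed MDPs \cite{LGM}, and Gan and Mandal \cite{GM} prove hardness with a constant gap for stationary policies under subprocess constraints. None of these results gives the size of the loss in a CRSMDP.

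This paper answers both questions in the worst case, up to constant factors. Let $Y\in[0,1]$ be the normalized total discounted cost. Among all laws with mean $b$, the constant $b$ is the least risky and the Bernoulli law is the most risky. We construct problems in which a feasible policy with one bit of memory makes $Y$ almost constant, while every feasible MR policy makes $Y$ Bernoulli up to an error $O(\sqrt{1-\beta})$. Conversely, we prove that for $\beta\ge1/2$ Markovization reduces $\E[Y(1-Y)]$ by at most a factor $150/\sqrt{1-\beta}$, in every MDP and for every policy. The exponent $1/2$ is therefore exact. The same error term governs computation: even when a deterministic stationary policy makes $Y$ almost constant, it is NP-hard to find a feasible MR policy for which $Y$ is farther from Bernoulli. Thus the recipe of \cite{KBKH} does not solve the MR problem exactly, but its worst-case guarantee has the best possible order.

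Several ideas in the proofs come from elsewhere. Our example is the lifted random walk of Diaconis, Holmes and Neal \cite{DHN}, read in reverse: the controller is made to forget its direction of motion. The square root parallels the limit on the speed-up from lifting found by Chen, Lov\'asz and Pak \cite{CLP}, and our lower bound uses the Cauchy--Schwarz estimate for the variation of a bounded martingale (see \cite{MZ}). We also use the forward-backward martingale decomposition of Lyons and Zheng \cite{LZ}, a gadget modelled on the reduction in \cite{MT}, and a hardness theorem of H{\aa}stad \cite{Has}.

Section \ref{sec_model} sets up the model, and Section \ref{sec_main} states the results. Section \ref{sec_proofs} proves the lower and upper bounds, and Section \ref{sec_algo} gives the algorithm. The lemmas are proved in the appendices.

\section{Model Framework}\label{sec_model}

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, let $p(s'|s,a)$ be the transition probabilities, and fix an initial state. The state and action at time $t\ge0$ are $X_t$ and $A_t$. A \textbf{policy} may use the whole history and private randomization. A policy \textbf{with $N$ memory states} keeps a variable $\Theta_t\in\{1,\ldots,N\}$. It draws $A_t$ from a law depending on $(t,X_t,\Theta_t)$, and $\Theta_{t+1}$ from a law depending on $(t,X_t,\Theta_t,A_t,X_{t+1})$. MR policies are the case $N=1$.

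The Markovization $\bar\pi$ of a policy $\pi$ has the decision rules
\[
d_t(a|s)=\Prb^\pi(A_t=a\mid X_t=s),
\]
chosen arbitrarily where the conditioning event is null. By induction on $t$ \cite{DS},
\begin{equation}\label{eq_DS}
(X_t,A_t,X_{t+1})\ \mbox{ has the same law under $\pi$ and $\bar\pi$, for each $t$.}
\end{equation}

Let $\beta\in(0,1)$ be the discount factor, and write $H=1/(1-\beta)$ and $w_t=(1-\beta)\beta^t$. Throughout, $\Gamma>0$ is a fixed scaled risk factor.

\begin{defn}\textbf{[Normalized costs:]}
For $c:\mathcal S\times\mathcal A\to[0,1]$, the total cost, the standard discounted cost and the RS cost are
\[
Y_c=\sum_{t\ge0}w_t\,c(X_t,A_t),\qquad v^\pi_c=\E^\pi[Y_c],\qquad J^\pi_c=\E^\pi\big[e^{\Gamma Y_c}\big].
\]
\end{defn}

This is the model of \cite{KBKH} in different units. Given an immediate cost $R$ with $|R|\le C$ and a risk factor $\gamma\neq0$, put $c=\frac12+\frac{{\rm sgn}(\gamma)}{2C}R$ and $\Gamma=2|\gamma|CH$. Then $\gamma\sum_t\beta^tR(X_t,A_t)=\Gamma(Y_c-\frac12)$. The finite-horizon constraints of \cite{KBKH} take this form once a step counter is added to the state.

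\subsection{Problem Statement}

An \textbf{instance} consists of an MDP, standard constraints $v^\pi_{C_i}\le\bar b_i$ for $i=1,\ldots,M$, and RS criteria $c_1,\ldots,c_r$ with \textbf{levels} $b_1,\ldots,b_r\in[0,1]$. A policy is \textbf{admissible} if it meets the standard constraints. It is \textbf{strictly admissible} if it meets them strictly, and \textbf{$\tau$-admissible} if it violates none by more than $\tau$. The problem is to
\begin{equation}\label{eq_P}\tag{$P$}
\mbox{find an admissible $\pi$ with }\ J^\pi_{c_i}\le e^{\Gamma b_i}\ \mbox{ for } i=1,\ldots,r.
\end{equation}
The instance is \textbf{solvable} if some policy, possibly history-dependent, does this. Minimizing an RS objective amounts to lowering one of the levels.

There is a simple baseline. Define, on $[0,1]$,
\[
L(y)=1+(e^\Gamma-1)y,\qquad G(y)=L(y)-e^{\Gamma y}\ge0 .
\]
By Jensen's inequality, a solution of \eqref{eq_P} has $v^\pi_{c_i}\le b_i$ for all $i$. The usual occupation-measure LP \cite{Altman} therefore finds an admissible stationary policy with $v^\pi_{c_i}\le b_i$. Since $G\ge0$, this policy has $J^\pi_{c_i}\le L(b_i)$. We measure policies by how far they improve on this risk-neutral guarantee.

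\begin{defn}\textbf{[Efficiency:]}
Let $\Psi_\kappa(b)=(1-\kappa)L(b)+\kappa e^{\Gamma b}=L(b)-\kappa G(b)$. A policy has \textbf{efficiency} $\kappa$ if it is admissible and $J^\pi_{c_i}\le\Psi_\kappa(b_i)$ for all $i$.
\end{defn}

Ignoring risk gives efficiency $0$, and a solution of \eqref{eq_P} has efficiency $1$.

We write $W^\pi_c(b)$ for the Wasserstein distance from the law of $Y_c$ under $\pi$ to the Bernoulli law with mean $b$. This is the least value of $\E|Y_c-\xi|$ over couplings with such a Bernoulli variable $\xi$. Since $e^{\Gamma y}$ is $\Gamma e^\Gamma$-Lipschitz on $[0,1]$,
\begin{equation}\label{eq_W}
J^\pi_c\ge L(b)-\Gamma e^\Gamma\,W^\pi_c(b).
\end{equation}

\section{Main results}\label{sec_main}

Markovization preserves the mean of every total cost. The first result says that it also preserves a definite part of the distance from the Bernoulli law. No assumption is made on the MDP or on the number of constraints.

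\begin{thm}\label{thm_lower}\textbf{[What Markovization preserves:]}
Let $\beta\ge1/2$. For every policy $\pi$ and every $c:\mathcal S\times\mathcal A\to[0,1]$,
\begin{equation}\label{eq_main}
\E^{\bar\pi}[Y_c(1-Y_c)]\ \ge\ \frac{\sqrt{1-\beta}}{150}\ \E^{\pi}[Y_c(1-Y_c)] .
\end{equation}
If $\pi$ solves \eqref{eq_P}, then the MR policy $\bar\pi$ has efficiency
\[
\kappa^-=\frac{\sqrt{1-\beta}}{150(1+\Gamma)} .
\]
\end{thm}

The next two theorems give limits on all MR policies and on all policies with bounded memory. In both, $b\in(0,1)$ is a level, $\ell$ is an integer with
\begin{equation}\label{eq_ell}
2/b\le\ell\le H/4,\qquad\mbox{and}\qquad \kappa^+=\frac{53\,\Gamma e^\Gamma}{G(b)\sqrt\ell}.
\end{equation}
By \eqref{eq_W}, the bound $W^\pi_c(b)\le53/\sqrt\ell$ implies $J^\pi_c\ge\Psi_{\kappa^+}(b)$. We call a policy \textbf{ideal} if it is strictly admissible and $b-3/\ell\le Y_{c_1}\le b$ almost surely.

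\begin{thm}\label{thm_upper}\textbf{[Limits of MR policies:]}
Assume \eqref{eq_ell}. Consider instances with four actions, $2\ell^2$ standard constraints and one RS criterion $c_1$ at level $b$.
\begin{enumerate}[(i)]
\item There is such an instance in which a policy with two memory states is ideal, while every $(1-\beta)^5$-admissible MR policy $\pi$ has $W^\pi_{c_1}(b)\le53/\sqrt\ell$.
\item Fix $\ell$ and rational $\beta$ and $b$, and suppose ${\rm P}\ne{\rm NP}$. Given such an instance with an ideal deterministic stationary policy, no polynomial-time algorithm can always output the decision rules of a $(1-\beta)^5$-admissible MR policy $\pi$ with $W^\pi_{c_1}(b)>53/\sqrt\ell$. In particular, none can always achieve $J^\pi_{c_1}<\Psi_{\kappa^+}(b)$.
\end{enumerate}
\end{thm}

One bit of memory solves the instance in (i). With enough RS criteria, no fixed amount of memory improves the bound.

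\begin{thm}\label{thm_memory}\textbf{[Limits of bounded memory:]}
Assume \eqref{eq_ell}, and let $N\ge1$. There is a solvable instance with $r=1+\lfloor\ell^4\log N\rfloor$ RS criteria, all at level $b$, in which every admissible policy $\pi$ with $N$ memory states has $W^\pi_{c_i}(b)\le53/\sqrt\ell$ for at least one $i$.
\end{thm}

Let $\kappa^*_N(\beta)$ be the supremum of all $\kappa$ for which every solvable instance with discount factor $\beta$ and all levels equal to $b$ has a policy with $N$ memory states and efficiency $\kappa$. If $1-\beta\le b/16$, then $\ell=\lfloor H/4\rfloor\ge H/8$ satisfies \eqref{eq_ell}. Since $53\sqrt8<150$, the three theorems give the following.

\begin{cor}\label{cor_law}\textbf{[Square-root law:]}
For every $N\ge1$ and $1-\beta\le b/16$,
\[
\frac{1}{150(1+\Gamma)}\ \le\ \frac{\kappa^*_N(\beta)}{\sqrt{1-\beta}}\ \le\ \frac{150\,\Gamma e^\Gamma}{G(b)} .
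\]
For $N=1$, this remains true when only instances with one RS criterion are allowed.
\end{cor}

The lower bound can be reached efficiently, so it also matches the computational bound in Theorem \ref{thm_upper}(ii).

\begin{thm}\label{thm_algo}\textbf{[Computation:]}
Fix $r$ and a rational $\Gamma$. Given $\epsilon\in(0,1)$ and a solvable instance with rational data, $\beta\ge1/2$ and $r$ RS criteria, one can compute an admissible US MR policy $\pi$ with $J^\pi_{c_i}\le\Psi_{\kappa^-}(b_i)+\epsilon$ for all $i$. The time is polynomial in the input size, $H$ and $1/\epsilon$.
\end{thm}

\begin{rem}\rm
The LP in \cite[Sec.~5]{KBKH} optimizes over policies that observe the accumulated costs. That section then presents the Markovization of the LP solution as an optimal MR policy. This step does not preserve RS costs: by Theorem \ref{thm_upper}(i), the value of the LP can be far below that of every admissible MR policy. Theorem \ref{thm_upper}(ii) shows that there is no efficient repair unless ${\rm P}={\rm NP}$. The existence and truncation theorems of \cite{KBKH} are not affected.
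\end{rem}

\begin{rem}\rm
The law is not special to exponential costs. With $v=v^\pi_c$ and $\kappa=\sqrt{1-\beta}/150$, inequality \eqref{eq_main} reads
\[
{\rm Var}^{\bar\pi}(Y_c)\le(1-\kappa)\,v(1-v)+\kappa\,{\rm Var}^\pi(Y_c).
\]
More generally, replace $e^{\Gamma y}$ by any strictly increasing, convex, Lipschitz function on $[0,1]$ that is not affine, and let $L$ be its chord. Then $G$ is concave, Lipschitz, and zero only at the endpoints, so it lies between two positive multiples of $y(1-y)$. The proof of Corollary \ref{cor_law} goes through with other constants.
\end{rem}

\section{Proofs of the Main Results}\label{sec_proofs}

\subsection{Proof Outline of Theorem \ref{thm_lower}}\label{ssec_lower}

By \eqref{eq_DS}, the policies $\pi$ and $\bar\pi$ agree on any quantity that depends on a single transition. We therefore bound $Y_c(1-Y_c)$, path by path, by a sum of such quantities. We then estimate that sum under $\bar\pi$, where the Markov property is available.

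\subsubsection{Notations}
For $x,y\in[0,1]$ and $t\ge0$, put
\[
\rho(y)=y(1-y),\qquad D(x,y)=x(1-y)+y(1-x),\qquad \omega_t=\beta^t(1-\beta^t).
\]
Here $D(x,y)$ is the probability that independent Bernoulli variables with means $x$ and $y$ differ. So $D$ is symmetric, is affine in each argument, and satisfies the triangle inequality. Also $D(y,y)=2\rho(y)$, and
\begin{equation}\label{eq_D}
|x-y|\le D(x,y),\qquad \rho(y)\le D(x,y),\qquad |D(x,y)-D(x,y')|\le|y-y'| .
\end{equation}

\subsubsection{A pathwise bound}

\begin{lem}\label{lem_path}
Let $(x_t)_{t\ge0}$ and $(u_t)_{t\ge0}$ be sequences in $[0,1]$. Put $y=\sum_tw_tx_t$ and $\Delta_t=u_{t+1}-u_t$. Then
\[
D(y,y)\le\frac94\sum_{t\ge0}w_tD(x_t,u_{t+1})+12\sum_{t\ge1}\omega_t\big(|\Delta_t|\,\rho(u_t)+\Delta_t^2\big).
\]
\end{lem}

\subsubsection{Estimates under an MR policy}
Fix $c$, and write $Y=Y_c$, $\chi_t=c(X_t,A_t)$ and $\Eb=\E^{\bar\pi}$. Let
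\[
F_t=(1-\beta^2)\sum_{k\ge0}\beta^{2k}\chi_{t+k}
\]
be the future cost, discounted at the faster rate $\beta^2$. Let $u_t(s)$ be the expectation of $F_t$ when $\bar\pi$ is followed from state $s$ at time $t$. Put $U_t=u_t(X_t)$ and $\Delta_t=U_{t+1}-U_t$, and define
\[
Q_t=\Eb\,D(\chi_t,U_{t+1}),\qquad Q=\sum_{t\ge0}w_tQ_t .
\]

\begin{lem}\label{lem_markov}
If $\beta\ge1/2$, then
\[
Q\le4\,\Eb\,D(Y,Y),\qquad \sum_{t\ge1}\omega_t\,\Eb\,\rho(U_t)\le HQ,\qquad \sum_{t\ge1}\omega_t\,\Eb\,\Delta_t^2\le3Q .
\]
\end{lem}

\subsubsection{Proof of Theorem \ref{thm_lower}}
Apply Lemma \ref{lem_path} to $(\chi_t)$ and $(U_t)$, and take expectations under $\pi$. Each term on the right is a function of one triple $(X_t,A_t,X_{t+1})$, so by \eqref{eq_DS} we may evaluate it under $\bar\pi$. The Cauchy--Schwarz inequality, the bound $\rho^2\le\rho/4$ and Lemma \ref{lem_markov} give
\[
\sum_{t\ge1}\omega_t\,\Eb\big[|\Delta_t|\rho(U_t)\big]\le\sqrt{3Q}\,\sqrt{HQ/4}.
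\]
Since $H\ge2$, it follows that
\[
\E^\pi D(Y,Y)\le\Big(\frac94+36+6\sqrt{3H}\Big)Q\le37.5\sqrt H\,Q\le150\sqrt H\ \Eb\,D(Y,Y).
\]
This is \eqref{eq_main}.

Next, expand $G(y)=\sum_{k\ge2}\frac{\Gamma^k}{k!}(y-y^k)$ and put $\theta=\sum_{k\ge2}\Gamma^k/k!$. We have $\rho(y)\le y-y^k\le(k-1)\rho(y)$ and $\sum_{k\ge3}(k-2)\Gamma^k/k!\le\Gamma\theta$. Hence $\theta\rho\le G\le(1+\Gamma)\theta\rho$, and \eqref{eq_main} yields $\Eb\,G(Y)\ge\kappa^-\E^\pi G(Y)$. Because $v^{\bar\pi}_c=v^\pi_c$, we obtain
\begin{equation}\label{eq_interp}
J^{\bar\pi}_c=L(v^\pi_c)-\Eb\,G(Y)\le(1-\kappa^-)L(v^\pi_c)+\kappa^-J^\pi_c .
\end{equation}
If $\pi$ solves \eqref{eq_P}, then $\bar\pi$ is admissible by \eqref{eq_DS}, and $v^\pi_{c_i}\le b_i$ by Jensen's inequality. So \eqref{eq_interp} gives $J^{\bar\pi}_{c_i}\le\Psi_{\kappa^-}(b_i)$. \eop

\subsection{Proof Outline of Theorem \ref{thm_upper}}\label{ssec_upper}

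A particle moves on a cycle of length $\ell$ and pays while it is on an arc covering a fraction of about $b$ of the cycle. If it keeps its direction, it goes round once and pays about $b$. The constraints force the two directions to be equally likely at every place and time. A controller that cannot remember the direction must then make the particle diffuse. It moves a distance of order $\sqrt\ell$, and so it almost always pays either nothing or everything.

\subsubsection{Walks on a cycle}
We split time into $\ell$ blocks of nearly equal discount weight. For $0\le k<\ell$, let $t_k$ be the least $t\ge1$ with $\beta^t\le1-k/\ell$, and put $t_\ell=\infty$. Block $k$ consists of the times $t_k\le t<t_{k+1}$. Let $q=\lfloor b\ell\rfloor-1\ge1$ and $I=\{0,\ldots,q-1\}\subset\Z_\ell$.

A \textbf{path} is a sequence $(z_k,\sigma_k)_{k=0}^{\ell-1}$ of positions $z_k\in\Z_\ell$ and directions $\sigma_k\in\{\pm1\}$ with $z_{k+1}=z_k+\sigma_{k+1}$. Its cost is
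\begin{equation}\label{eq_cost}
\sum_{k=0}^{\ell-1}(\beta^{t_k}-\beta^{t_{k+1}})\,1_I(z_k).
\end{equation}

\begin{lem}\label{lem_blocks}
For $0\le k<\ell$, we have $t_{k+1}-t_k\ge3$ and $w_{t_k}\ge3(1-\beta)^2$. A path with constant direction has cost in $[b-3/\ell,\,b]$.
\end{lem}

A \textbf{balanced walk} is a random path that starts from the uniform law and is a Markov chain with
\begin{equation}\label{eq_walk}
\Prb(\sigma_{k+1}=\sigma'\mid z_k=z,\ \sigma_k=\sigma)=\tfrac12(1+\lambda_{k,z}\,\sigma\sigma'),
\end{equation}
where the numbers $\lambda_{k,z}\in[-1,9/10]$ are arbitrary. They may vary with place and time, but the next lemma shows that this cannot be used to speed the particle up.

\begin{lem}\label{lem_walk}
Suppose a random path can be coupled with a balanced walk so that the two differ with probability at most $4/\ell$. Then the law of its cost is within Wasserstein distance $53/\sqrt\ell$ of the Bernoulli law with mean $b$.
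\end{lem}

\subsubsection{The instance}
Let $\Sigma$ be a list of $4$-tuples from a finite set $V$. A colouring $V\to\{\pm1\}$ \textbf{splits} a tuple if both colours occur in it. Let ${\rm val}(\Sigma)$ be the largest fraction of the tuples that one colouring splits. We use the following consequence of H{\aa}stad's theorem on set splitting, which gives the gap $1$ versus $7/8+\epsilon$ for every $\epsilon>0$.

\begin{thm}[\cite{Has}]\label{thm_has}
It is NP-hard to distinguish lists with ${\rm val}(\Sigma)=1$ from lists with ${\rm val}(\Sigma)\le9/10$.
\end{thm}

Given $\Sigma$, build an MDP as follows. The initial state has cost $0$ and leads to the \textbf{entry state} $(t_0,z,\sigma)$, where $t_0=1$ and $(z,\sigma)$ is uniform. For $k<\ell-1$, block $k$ runs through these steps.
\begin{enumerate}[(a)]
\item From the entry state $(t_k,z,\sigma)$, the process moves to $(t_k+1,z,\sigma,S)$, where $S$ is drawn uniformly from $\Sigma$.
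\item The action selects an element $e$ of $S$, and the process moves to $(t_k+2,z,e)$. This state does not record $\sigma$.
\item The action selects a sign $\sigma'$, with two of the four actions giving each sign.
\item The process waits in states $(t,z,\sigma')$ until the block ends, and then enters $(t_{k+1},z+\sigma',\sigma')$.
\end{enumerate}
Lemma \ref{lem_blocks} leaves enough time for these steps. From the entry state $(t_{\ell-1},z,\sigma)$, the process moves to an absorbing state labelled $z$. Actions matter only in (b) and (c).

The entry states visited form a path $(z_k,\sigma_k)$. Every state with position $z$ has RS cost $c_1=1_I(z)$, so $Y_{c_1}$ equals \eqref{eq_cost}. Let $\mu_k$ be the law of $(z_k,\sigma_k)$. The indicator of an entry state has standard cost $w_{t_k}\mu_k(z,\sigma)$, and we impose the $2\ell^2$ constraints
\begin{equation}\label{eq_constr}
w_{t_k}\,\mu_k(z,\sigma)\le w_{t_k}\Big(\frac1{2\ell}+\frac1{2\ell^3}\Big).
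\end{equation}
For fixed $\beta$ and $\ell$, the instance is built in time polynomial in the size of $\Sigma$.

Under an MR policy, $(z_k,\sigma_k)$ is a Markov chain. Steps (a)--(c) determine numbers $\alpha_{k,z}$ and $\lambda_{k,z}\in[-1,1]$ such that
\begin{equation}\label{eq_kernel}
\E[\sigma_{k+1}\mid z_k=z,\ \sigma_k=\sigma]=\alpha_{k,z}+\lambda_{k,z}\,\sigma .
\end{equation}

\begin{lem}\label{lem_MR}
Every MR policy has $\lambda_{k,z}\le{\rm val}(\Sigma)$ for all $k$ and $z$. If an MR policy $\pi$ is $(1-\beta)^5$-admissible and all its $\lambda_{k,z}$ are at most $9/10$, then $W^\pi_{c_1}(b)\le53/\sqrt\ell$.
\end{lem}

\subsubsection{Proof of Theorem \ref{thm_upper}}
A policy that always keeps the direction makes every $\mu_k$ uniform. It therefore satisfies \eqref{eq_constr} strictly, and it is ideal by Lemma \ref{lem_blocks}.

For (i), let $\Sigma$ consist of the single tuple $(e,e,e,e)$, so that ${\rm val}(\Sigma)=0$. A policy with two memory states can store $\sigma_0$ and select it at every step (c), so it is ideal. Lemma \ref{lem_MR} gives the claim about MR policies.

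For (ii), suppose ${\rm val}(\Sigma)=1$, and take a colouring that splits every tuple. In step (b), select an element of colour $\sigma$, and in step (c), select the colour of $e$. This deterministic stationary policy keeps the direction, so it is ideal. An algorithm of the kind described must then output a policy with some $\lambda_{k,z}>9/10$, by the second part of Lemma \ref{lem_MR}. If instead ${\rm val}(\Sigma)\le9/10$, no MR policy has this property, by the first part. The numbers $\lambda_{k,z}$ can be computed in polynomial time from the decision rules. Running the algorithm for its polynomial time bound and checking its output would thus solve the problem in Theorem \ref{thm_has}. \eop

\subsection{Proof of Theorem \ref{thm_memory}}

We run $r$ particles at once, so that positions lie in $\Z_\ell^r$ and directions in $\{\pm1\}^r$. The initial pair is uniform. Steps (a)--(c) are replaced by two steps: the entry state $(t_k,z,\sigma)$ leads to $(t_k+1,z)$, and there the action is the new direction vector $\sigma'$. Step (d) and the last block are unchanged. Criterion $c_i$ charges $1_I(z^i)$, where $z^i$ is the $i$th coordinate of $z$. The standard constraints say that each entry state has probability at most $(2\ell)^{-r}$, which forces every $\mu_k$ to be uniform. Keeping all directions is admissible and gives $Y_{c_i}\le b$ for all $i$, so the instance is solvable.

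Take an admissible policy with $N$ memory states. Let $k<\ell-1$, and let $\Theta$ be the memory at time $t_k+1$. Put
\[
\alpha_{k,i}=\E[\sigma^i_{k+1}\mid z_k,\Theta].
\]
This is also the conditional mean of $\sigma^i_{k+1}$ given the whole past, including the memory. Since $\mu_{k+1}$ is uniform, so is the law of $(z_k,\sigma_{k+1})$. Given $z_k$, the coordinates of $\sigma_{k+1}$ are therefore independent fair signs. Write $\mathcal I$ for mutual information. Pinsker's inequality and the superadditivity of $\mathcal I$ over independent variables \cite{CT} give
\[
\frac12\sum_{i=1}^r\E\,\alpha_{k,i}^2\le\sum_{i=1}^r\mathcal I(\sigma^i_{k+1};\Theta\mid z_k)\le\mathcal I(\sigma_{k+1};\Theta\mid z_k)\le\log N .
\]
Summing over $k$, we find an index $i$ with $\sum_k\E\,\alpha_{k,i}^2\le2\ell(\log N)/r\le2\ell^{-3}$. By the Cauchy--Schwarz inequality, $\frac12\sum_k\E|\alpha_{k,i}|\le1/\ell$.

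Given the past, couple $\sigma^i_{k+1}$ with a fair sign so that the two differ with probability $|\alpha_{k,i}|/2$. These fair signs are independent of each other and of the initial pair. They define a balanced walk with all $\lambda_{k,z}=0$, which differs from the path of particle $i$ with probability at most $1/\ell$. Lemma \ref{lem_walk} completes the proof. \eop

\section{Computation of an MR Policy}\label{sec_algo}

We now prove Theorem \ref{thm_algo}. The first step is the familiar augmentation of the state by accumulated costs \cite{BR,KBKH}, with rounding as in \cite{MT,PTF}. The guarantee for the resulting MR policy comes from \eqref{eq_interp}.

Choose a rational $\delta$ of order $\epsilon$ such that $\epsilon'=2\delta(1+\Gamma e^\Gamma)$ satisfies $\epsilon'e^\Gamma\le\epsilon$. Choose $T=O(H\log(1/\delta))$ with $\beta^T\le\delta$. For $t<T$, round each $w_tc_i(s,a)$ down to a multiple of $\delta/T$. Let $\hat Y_i$ be the sum of the rounded costs over $t<T$, so that
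\[
Y_{c_i}-2\delta\le\hat Y_i\le Y_{c_i}.
\]
An augmented state $\zeta=(\zeta_0,\zeta_1,\ldots,\zeta_r)$ consists of a state $\zeta_0\in\mathcal S$ and the $r$ rounded running sums. There are at most $|\mathcal S|(1+T/\delta)^r$ of them. For each required $x$, compute rationals with
\[
e^{\Gamma x}-\delta\le\underline e(x)\le e^{\Gamma x}\le\overline e(x)\le e^{\Gamma x}+\delta .
\]

The LP has nonnegative variables $y(t,\zeta,a)$ for $t<T$, $y(T,\zeta)$ and $y_\infty(s,a)$. The first two families satisfy the usual flow equations for the state-action probabilities of the augmented process \cite{Altman}. The remaining constraints are
\begin{gather*}
\sum_ay_\infty(s',a)=\sum_{\zeta:\,\zeta_0=s'}y(T,\zeta)+\beta\sum_{s,a}p(s'|s,a)\,y_\infty(s,a),\qquad s'\in\mathcal S,\\
\sum_{t<T}\sum_{\zeta,a}w_t\,C_i(\zeta_0,a)\,y(t,\zeta,a)+w_T\sum_{s,a}C_i(s,a)\,y_\infty(s,a)\le\bar b_i,\qquad i\le M,\\
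\sum_\zeta\underline e(\zeta_i)\,y(T,\zeta)\le\overline e(b_i),\qquad i\le r .
\end{gather*}
A solution of \eqref{eq_P} gives a feasible point, with $y_\infty$ its discounted occupation measure from time $T$ onwards. The LP has polynomial size, so we can find a feasible point in the stated time.

Let $\pi'$ choose actions in proportion to $y(t,\zeta,\cdot)$ before time $T$, and in proportion to $y_\infty(s,\cdot)$ afterwards. Its occupation measures are the LP variables, so $\pi'$ is admissible and
\[
J^{\pi'}_{c_i}\le\E^{\pi'}\big[e^{\Gamma\hat Y_i}\big]+2\delta\Gamma e^\Gamma\le e^{\Gamma b_i}+\epsilon'.
\]
Jensen's inequality gives $v^{\pi'}_{c_i}\le b_i+\epsilon'/\Gamma$, and hence $L(v^{\pi'}_{c_i})\le L(b_i)+\epsilon'e^\Gamma$.

Output the Markovization of $\pi'$. For $t<T$, its rule $d_t(\cdot|s)$ is proportional to $\sum_{\zeta:\,\zeta_0=s}y(t,\zeta,\cdot)$. From time $T$ onwards it is the stationary rule of $\pi'$. This policy is US and admissible, and by \eqref{eq_interp} its $i$th RS cost is at most $\Psi_{\kappa^-}(b_i)+\epsilon'e^\Gamma\le\Psi_{\kappa^-}(b_i)+\epsilon$. \eop

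\section{Conclusions}

With a fixed scaled risk factor and an unrestricted number of standard constraints, MR policies can be guaranteed to recover a fraction of order $\sqrt{1-\beta}$ of the distance between the risk-neutral bound and attainable targets, and no more. Markovization of a history-dependent solution reaches this order. Unless ${\rm P}={\rm NP}$, an efficient algorithm cannot do better even on instances that have a good MR policy.

These are worst-case statements, and the constants in the two bounds are far apart. With $M$ standard constraints and $\beta$ close enough to $1$, Theorem \ref{thm_upper} bounds the guaranteed efficiency by $O(M^{-1/4})$. We do not know the correct order in $M$, or whether the guaranteed efficiency stays bounded away from zero for fixed $M$ as $\beta\to1$.

\appendix

\section{Proofs for Results from Subsection \ref{ssec_lower}}

\textit{Proof of Lemma \ref{lem_path}.}
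Let $\phi(u)=3u^2-2u^3$, which maps $[0,1]$ to itself. We have $\phi(u)\le\frac98u$ and $1-\phi(u)=\phi(1-u)\le\frac98(1-u)$. Hence
\begin{equation}\label{eq_phi1}
D(x,\phi(u))\le\tfrac98D(x,u).
\end{equation}
Put $\phi_t=\phi(u_t)$. Since $\phi'=6\rho$ and $\rho$ is $1$-Lipschitz,
\begin{equation}\label{eq_phi2}
|\phi_{t+1}-\phi_t|\le6|\Delta_t|\big(\rho(u_t)+|\Delta_t|\big).
\end{equation}
For $i\le j$, the triangle inequality for $D$ and \eqref{eq_D} give
\[
D(x_i,x_j)\le D(x_i,\phi_{i+1})+D(x_j,\phi_{j+1})+\sum_{t=i+1}^{j}|\phi_{t+1}-\phi_t| .
\]
Now $D(y,y)=\sum_{i,j}w_iw_jD(x_i,x_j)$, and the pairs with $i<t\le j$ have total weight $(1-\beta^t)\beta^t=\omega_t$. By symmetry in $i$ and $j$,
\[
D(y,y)\le2\sum_{t\ge0}w_tD(x_t,\phi_{t+1})+2\sum_{t\ge1}\omega_t|\phi_{t+1}-\phi_t| .
\]
Substituting \eqref{eq_phi1} and \eqref{eq_phi2} proves the lemma. \eop

\medskip
\textit{Proof of Lemma \ref{lem_markov}.}
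Let $\mathcal H_t$ be the $\sigma$-field generated by $X_0,A_0,\ldots,X_t$. Because $\bar\pi$ is MR, we have $U_t=\Eb[F_t\mid\mathcal H_t]$. The variable $\chi_t$ is $\mathcal H_{t+1}$-measurable and $D$ is affine in each argument, so
\[
Q_t=\Eb\,D(\chi_t,F_{t+1})\le\Eb\,D(\chi_t,Y)+\Eb\,D(Y,F_{t+1}).
\]
Multiply by $w_t$ and sum. The first terms add up to $\Eb\,D(Y,Y)$. In the second terms, the coefficient of $\Eb\,D(Y,\chi_j)$ is $0$ for $j=0$, and for $j\ge1$ it is
\[
\sum_{t<j}w_t(1-\beta^2)\beta^{2(j-t-1)}\le(1-\beta^2)\beta^{j-1}=\frac{1+\beta}{\beta}\,w_j\le3w_j .
\]
Thus $Q\le4\,\Eb\,D(Y,Y)$.

Put $\Lambda_t=\Eb\,\rho(U_t)$. By \eqref{eq_D}, $\Lambda_t\le Q_{t-1}$ for $t\ge1$. Since $\omega_t\le\beta^{t-1}=Hw_{t-1}$, the second inequality follows.

For the third, the identity $F_t=(1-\beta^2)\chi_t+\beta^2F_{t+1}$ gives
\[
\Eb[\Delta_t\mid\mathcal H_t]=(1-\beta^2)\,\Eb[U_{t+1}-\chi_t\mid\mathcal H_t].
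\]
Also $\rho(U_{t+1})=\rho(U_t)+(1-2U_t)\Delta_t-\Delta_t^2$. Take expectations, and use $|1-2U_t|\le1$ and $|U_{t+1}-\chi_t|\le D(\chi_t,U_{t+1})$. This gives
\[
\Eb\,\Delta_t^2\le\Lambda_t-\Lambda_{t+1}+(1-\beta^2)Q_t .
\]
We have $\omega_0=0$, $\omega_t\to0$, $(1-\beta^2)\omega_t\le2w_t$, and
\[
\omega_t-\omega_{t-1}=w_{t-1}\big((1+\beta)\beta^{t-1}-1\big)\le w_{t-1}.
\]
Summation by parts now yields
\[
\sum_{t\ge1}\omega_t\,\Eb\,\Delta_t^2\le\sum_{t\ge1}w_{t-1}\Lambda_t+2Q\le3Q ,
\]
as required. \eop

\section{Proofs for Results from Subsection \ref{ssec_upper}}

\textit{Proof of Lemma \ref{lem_blocks}.}
The minimality of $t_k$ gives
\begin{equation}\label{eq_tk}
0\le(1-k/\ell)-\beta^{t_k}\le1-\beta\qquad(0\le k\le\ell).
\end{equation}
Since $1/\ell\ge4(1-\beta)$, each block has weight $\beta^{t_k}-\beta^{t_{k+1}}\ge3(1-\beta)$. A single time step has weight at most $1-\beta$, so $t_{k+1}-t_k\ge3$. Also $\beta^{t_k}\ge3(1-\beta)$, which is the bound on $w_{t_k}$.

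On a path with constant direction, the indices $k$ with $z_k\in I$ form at most two intervals of total length $q$. By \eqref{eq_tk}, the cost differs from $q/\ell$ by at most $2(1-\beta)\le1/(2\ell)$. The claim follows from $b-2/\ell\le q/\ell\le b-1/\ell$. \eop

\medskip
\textit{Proof of Lemma \ref{lem_walk}.}
First consider a balanced walk. The kernel \eqref{eq_walk} is symmetric in $\sigma$ and $\sigma'$, and the map $(z,\sigma')\mapsto(z+\sigma',\sigma')$ is a bijection. So $(z_k,\sigma_k)$ is uniform for every $k$.

On the circle $\R/\ell\Z$, let $\tilde I=[-\frac12,q-\frac12]$ and define
\[
f(x)=\max\{0,\,1-{\rm dist}(x,\tilde I)/\sqrt\ell\},\qquad g(z)=f(z+\tfrac12)-f(z-\tfrac12).
\]
Then $|g|\le\ell^{-1/2}$ and $\sum_{z\in\Z_\ell}|g(z)|\le2$, so $\E\,g(z_k)^2\le2\ell^{-3/2}$.

Let $x_k=z_k-\sigma_k/2$, so that $x_{k+1}=z_k+\sigma_{k+1}/2$. Write $\lambda_k=\lambda_{k,z_k}$. Checking the four sign patterns shows that
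\[
f(x_{k+1})-f(x_k)=\tfrac12(\sigma_k+\sigma_{k+1})\,g(z_k)=\tfrac12(\xi_k+\xi'_k),
\]
where
\[
\xi_k=g(z_k)\frac{\sigma_{k+1}-\lambda_k\sigma_k}{1-\lambda_k},\qquad
\xi'_k=g(z_k)\frac{\sigma_k-\lambda_k\sigma_{k+1}}{1-\lambda_k}.
\]
By \eqref{eq_walk}, $\xi_k$ has mean zero given the path up to step $k$. Given $z_k$, the pair $(\sigma_k,\sigma_{k+1})$ has law $\frac14(1+\lambda_k\sigma\sigma')$, so $\E[\sigma_k\mid z_k,\sigma_{k+1}]=\lambda_k\sigma_{k+1}$. The pairs $(z_k,\sigma_{k+1})$ and $(z_{k+1},\sigma_{k+1})$ determine each other. By the Markov property, $\xi'_k$ therefore has mean zero given the path from step $k+1$ onwards.

Hence the $\xi_k$ are pairwise orthogonal, and so are the $\xi'_k$. Moreover,
\[
\E\,\xi_k^2=\E\,(\xi'_k)^2=\E\Big[g(z_k)^2\,\frac{1+\lambda_k}{1-\lambda_k}\Big]\le38\,\ell^{-3/2}.
\]
The triangle inequality in $L^2$ now gives $\E\,(f(x_k)-f(x_0))^2\le38/\sqrt\ell$ for every $k<\ell$.

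We have $f(x_k)=1_I(z_k)$ unless $z_k$ lies outside $I$ at distance less than $\sqrt\ell+1$ from it. This exceptional event has probability at most $2(\sqrt\ell+1)/\ell\le4/\sqrt\ell$. Consequently,
\[
\Prb\big(1_I(z_k)\ne1_I(z_0)\big)\le(38+4+4)/\sqrt\ell .
\]
The blocks have total weight $\beta$. So the cost \eqref{eq_cost} of the balanced walk differs from $1_I(z_0)$ by at most $46/\sqrt\ell+(1-\beta)$ in $L^1$.

The variable $1_I(z_0)$ is Bernoulli with mean $q/\ell$, which is within $2/\ell$ of $b$. The coupling in the statement adds at most $4/\ell$. The Wasserstein distance is thus at most $46/\sqrt\ell+7/\ell\le53/\sqrt\ell$. \eop

\medskip
\textit{Proof of Lemma \ref{lem_MR}.}
Fix $k$ and $z$. Let $u(e)$ be the probability that the policy selects $+1$ at the state $(t_k+2,z,e)$. It does not depend on $\sigma_k$. The number $\lambda_{k,z}$ is the probability of $\sigma_{k+1}=+1$ from direction $+1$, minus the same probability from direction $-1$. Averaging over the uniformly drawn tuple $S$, we get
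\[
\lambda_{k,z}\le\E\Big[\max_{e\in S}u(e)-\min_{e\in S}u(e)\Big]=\int_0^1\Prb\big(\{u>x\}\mbox{ splits }S\big)\,dx\le{\rm val}(\Sigma).
\]

Now let the policy be $(1-\beta)^5$-admissible, with all $\lambda_{k,z}\le9/10$. By \eqref{eq_constr} and Lemma \ref{lem_blocks},
\[
\mu_k(z,\sigma)\le\frac1{2\ell}+\frac1{2\ell^3}+\frac{(1-\beta)^3}{3}\le\frac1{2\ell}+\frac1{\ell^3}.
\]
So $\mu_k$ is within $4\ell^{-2}$ of the uniform law in the $l_1$ norm. Equation \eqref{eq_kernel} gives
\[
\alpha_{k,z}\,\Prb(z_k=z)=\sum_{\sigma'}\sigma'\mu_{k+1}(z+\sigma',\sigma')-\lambda_{k,z}\sum_\sigma\sigma\mu_k(z,\sigma).
\]
Both sums vanish for the uniform law. Taking absolute values and summing over $z$, we obtain $\E|\alpha_{k,z_k}|\le8\ell^{-2}$.

The kernel of the path differs from the kernel \eqref{eq_walk} with the same $\lambda_{k,z}$ by $|\alpha_{k,z}|/2$ in total variation, and both chains start from the uniform law. A step-by-step coupling with this balanced walk therefore fails with probability at most $\frac12\sum_k\E|\alpha_{k,z_k}|\le4/\ell$. Lemma \ref{lem_walk} completes the proof. \eop

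\begin{thebibliography}{99}
\bibitem{Altman} E. Altman, \textit{Constrained Markov Decision Processes}, Chapman \& Hall/CRC, 1999.
\bibitem{BR} N. B\"auerle and U. Rieder, More risk-sensitive Markov decision processes, \textit{Math. Oper. Res.} 39 (2014), 105--120.
\bibitem{CLP} F. Chen, L. Lov\'asz and I. Pak, Lifting Markov chains to speed up mixing, \textit{Proc. 31st ACM STOC} (1999), 275--281.
\bibitem{CT} T. M. Cover and J. A. Thomas, \textit{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{DS} C. Derman and R. E. Strauch, A note on memoryless rules for controlling sequential control processes, \textit{Ann. Math. Statist.} 37 (1966), 276--278.
\bibitem{DHN} P. Diaconis, S. Holmes and R. M. Neal, Analysis of a nonreversible Markov chain sampler, \textit{Ann. Appl. Probab.} 10 (2000), 726--752.
\bibitem{FS} E. A. Feinberg and A. Shwartz, Constrained discounted dynamic programming, \textit{Math. Oper. Res.} 21 (1996), 922--945.
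\bibitem{GM} J. Gan and D. Mandal, Subprocess-constrained Markov decision processes, arXiv:2611.21471, 2026.
\bibitem{Has} J. H{\aa}stad, Some optimal inapproximability results, \textit{J. ACM} 48 (2001), 798--859.
\bibitem{HM} R. A. Howard and J. E. Matheson, Risk-sensitive Markov decision processes, \textit{Management Sci.} 18 (1972), 356--369.
\bibitem{Jaq} S. C. Jaquette, A utility criterion for Markov decision processes, \textit{Management Sci.} 23 (1976), 43--49.
\bibitem{KBKH} U. Kumar M, S. P. Bhat, V. Kavitha and N. Hemachandra, Approximate solutions to constrained risk-sensitive Markov decision processes, arXiv:2209.14963, 2022.
\bibitem{KKBH} U. Kumar M, V. Kavitha, S. P. Bhat and N. Hemachandra, Optimal Markov policies for finite-horizon constrained MDPs with combined additive and multiplicative utilities, \textit{IEEE Control Syst. Lett.} 7 (2023).
\bibitem{LGM} C. Lusena, J. Goldsmith and M. Mundhenk, Nonapproximability results for partially observable Markov decision processes, \textit{J. Artificial Intelligence Res.} 14 (2001), 83--103.
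\bibitem{LZ} T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, \textit{Ast\'erisque} 157--158 (1988), 249--271.
\bibitem{MT} S. Mannor and J. N. Tsitsiklis, Mean-variance optimization in Markov decision processes, arXiv:1104.5601, 2011.
\bibitem{MZ} J.-F. Mertens and S. Zamir, The maximal variation of a bounded martingale, \textit{Israel J. Math.} 27 (1977), 252--276.
\bibitem{PTF} N. Peng, M. Tian and B. Fain, Multi-objective reinforcement learning with nonlinear preferences: provable approximation for maximizing expected scalarized return, \textit{Proc. AAMAS} (2025), arXiv:2311.02544.
\bibitem{SK} V. Singh and V. Kavitha, Fixed-point equations solving risk-sensitive MDP with constraint, arXiv:2210.02686, 2022.
\end{thebibliography}

\end{document}
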